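# OPTIMAL RANK-BASED TESTS FOR SPHERICITY IN ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing that the shape matrix of a $k$-variate elliptical distribution with specified center has a given value, when $k$ and the radial density may depend arbitrarily on the sample size $n$. No moments are required. The standardized densities of the log-radius must satisfy a compactness condition, which holds for any fixed density with finite information for shape. We obtain the exact asymptotic maximin power against alternatives at a given Frobenius distance, on the detection boundary. These alternatives are unrestricted if $k=o(n)$, and otherwise must have stable rank of larger order than $k/n$. The bound involves the Fisher information of the log-radius density *convolved with a Gaussian density*. We derive the local powers of signed-rank tests and show that a single test with data-driven scores attains the bound at all these dimensions and densities. That test has an exact conditional version. The fixed-dimension efficiency bound of Hallin and Paindaveine remains correct if and only if $k=o(n)$ or the radii carry a negligible share of the information, this alternative being understood along subsequences.

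## 1. Introduction.

### 1.1. *Sphericity, ranks and dimension.*

Hallin and Paindaveine [9] test sphericity by combining the directions of the observations with the ranks of their norms. Their main result, Proposition 4.1, has three parts. The statistics are asymptotically chi-square, with explicit noncentrality parameters under local alternatives. The tests are valid at every radial density. With scores derived from the true density, they are locally asymptotically maximin. The dimension and the radial density are fixed throughout.

For growing dimension, the best understood member of the class is the sign test. Paindaveine and Verdebout [15] obtain its null distribution at every growth rate of $k$. Its power is studied in [3, 19], and tests based on spatial ranks in [6]; see [5] for a recent account. Zhang and Feng [18] correlate log-radii with directions, but in order to test ellipticity.

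The efficiency bounds closest to ours concern Gaussian data. Cai and Ma [2] find the minimax Frobenius separation rate, and Onatski, Moreira and Hallin [14] find power envelopes against a spike. Hansen, Ploberger and Tong [10] prove that a corrected Frobenius test has optimal weighted average power against dense alternatives when $k/n$ has a positive finite limit. To our knowledge, neither the power of the general tests of [9] nor a sharp bound at general radial densities was available in growing dimension.

Signs alone do not settle the problem. The information for shape is $k^2+\tau^2$, where $k^2$ comes from the directions and $\tau^2$ from the radii. Gaussian data have $\tau^2=2k$, but $\tau^2$ can be of any order.

We extend all three parts of the result of [9] to arbitrary sequences of dimensions, under the conditions of Section 2. The bound keeps its form, except that $\tau^2$ is replaced by the information of a smoothed density. We determine exactly when this replacement matters. We also remove the need to know the radial density.

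Several ideas are borrowed. Gaussian-smoothed information occurs in high-dimensional regression estimation [1]. Estimating scores from spacings goes back to Hájek [7]. We use the second moment method [11] and the integration by parts techniques described in [13]. A Gaussian prior on the precision matrix is also used in [10].

### 1.2. *Elliptical densities and log-radii.*

As in Proposition 4.1 of [9], the center is specified. After an affine transformation, it is the origin and the null value of the shape is the identity $I$. Under $\mathrm P_{\sigma,V;h}$,

$$X_i=\sigma e^{\varepsilon_i}V^{1/2}W_i,\qquad i=1,\dots,n,$$

where $\sigma>0$, $V$ is positive definite with $\operatorname{tr}V=k$, the $W_i$ are uniform on the unit sphere, the $\varepsilon_i$ have density $h$, and all these variables are independent. The radial density $f_1$ of [9] corresponds to $h(y)\propto e^{ky}f_1(e^y)$.

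Put $U_i=X_i/|X_i|$ and $Y_i=\log|X_i|$, and let $R_i$ be the rank of $Y_i$. Then

$$Y_i=\log\sigma+m_i+\varepsilon_i,\qquad m_i=\tfrac12\log W_i'VW_i=-\tfrac12\log U_i'V^{-1}U_i,\tag{1.1}$$

with $\varepsilon_i$ independent of $U_i$. With respect to the uniform law, $U_i$ has density $|V|^{-1/2}(u'V^{-1}u)^{-k/2}$.

### 1.3. *Outline of the paper.*

Section 2 introduces the assumptions and the smoothed information. Section 3 gives the efficiency bound. Section 4 defines the tests, states the main result and compares it with [9]. Section 5 discusses its scope. The proofs are in the Appendix.

### 1.4. *Notation.*

Limits are taken as $n\to\infty$, with $k=k_n\ge2$ and $h=h_n$. Let $\mathbb S$ be the space of traceless symmetric $k\times k$ matrices, of dimension $d=(k-1)(k+2)/2$. We write $\|\cdot\|$ for the Frobenius norm of a matrix or the $L^2(0,1)$ norm of a function, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Let

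$$Z(u)=c\,(uu'-I/k),\qquad c^2=k(k+2)/2,\qquad Z_i=Z(U_i).$$

Then $\|Z(u)\|^2=d$, and $Z(W_1)$ has mean zero and identity covariance in $\mathbb S$.

For a density $g$ with distribution function $G$, put $\psi_g=-g'/g$, $\varphi_g=\psi_g\circ G^{-1}$ and $\mathcal I(g)=\|\varphi_g\|^2$. The notation $Q\approx\chi^2_d(\lambda)$ means that the Kolmogorov distance between the two laws tends to zero. Finally, $\pi_d(\lambda)$ is the probability that a $\chi^2_d(\lambda)$ variable exceeds the upper $\alpha$-quantile of $\chi_d^2$, where $\alpha\in(0,1)$ is fixed.

## 2. Information for shape and local alternatives.

Assumption (A2) of [9] says that $\sqrt h$ belongs to the Sobolev space $W^{1,2}(\mathbb R)$. With $\tau^2=\mathcal I(h)$, the optimal scores and the information of [9] are

$$K_h=k+\varphi_h,\qquad \mathcal J=\|K_h\|^2=k^2+\tau^2 .$$

We need a uniform version of that assumption. It places no restriction on the size of $\tau$.

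**Assumption (A).** For each $n$, $\tau<\infty$. After a suitable translation of $\varepsilon_1$, which is absorbed in $\sigma$, the square roots of the densities $\bar h_n$ of $\tau\varepsilon_1$ form a relatively compact set in $W^{1,2}(\mathbb R)$.

This holds for any fixed $h$ with finite information, and for any sequence of location-scale transforms of it. It also holds for Gaussian densities, for Student densities with degrees of freedom bounded away from zero, and for power-exponential densities with exponent $O(k)$. In those cases $\varepsilon_1$ is affine in a log-gamma or log-$F$ variable whose shape parameters stay away from zero. Along subsequences, $\bar h_n$ then converges in $L^1$ to a density with unit information, and this implies convergence of the square roots in $W^{1,2}$.

For a distance $\rho=\rho_n>0$, define

$$v=\frac{\rho^2}{2k(k+2)},\qquad h^*=h*\mathcal N(0,v),\qquad K^*=k+\varphi_{h^*},\qquad \mathcal J^*=k^2+\mathcal I(h^*),$$

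$$\lambda=nv\mathcal J,\qquad\lambda^*=nv\mathcal J^*.$$

The quantity $\lambda$ is the optimal noncentrality parameter of [9] when $\|V-I\|=\rho$.

We call $\rho$ *critical* if $\lambda^*\asymp k$, that is, if $\pi_d(\lambda^*)$ stays away from $\alpha$ and from $1$. A sequence $V=V_n$ is *local* if $\rho=\|V-I\|$ is critical and

$$\frac kn\,\frac{\|V-I\|_{\rm op}^2}{\|V-I\|^2}\to0.\tag{2.1}$$

Condition (2.1) is void if $k=o(n)$. For fixed $k$ and $h$, the local sequences are those with $\rho\asymp n^{-1/2}$.

## 3. The efficiency bound.

A sequence of tests $\phi$ has *asymptotic level* $\alpha$ if $\limsup_n\sup_g\mathrm E_{1,I;g}\phi\le\alpha$, the supremum being over all densities $g$. For $\eta>0$, let

$$\mathcal V(\eta)=\Big\{V:\ \big|\,\|V-I\|/\rho-1\big|\le\eta,\quad k\|V-I\|_{\rm op}^2\le\eta n\rho^2\Big\},$$

and let $\underline\pi(\phi,\eta)$ be the infimum of $\mathrm E_{\sigma,V;h}\phi$ over $\sigma>0$ and $V\in\mathcal V(\eta)$.

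**Proposition 3.1.** *Let Assumption (A) hold and let $\rho$ be critical. For every sequence of tests $\phi$ of asymptotic level $\alpha$ and every $\eta>0$,*

$$\limsup_n\{\underline\pi(\phi,\eta)-\pi_d(\lambda^*)\}\le0 .$$

Proof. See Appendix (Section A.3). □

The bound applies to all tests, including those that depend on $h$ and $\rho$. We call $\phi$ *maximin-efficient* at $(h,\rho)$ if it has asymptotic level $\alpha$ and

$$\lim_{\eta\downarrow0}\liminf_n\{\underline\pi(\phi,\eta)-\pi_d(\lambda^*)\}=0.$$

## 4. Rank-based tests for shape.

### 4.1. *The class of tests.*

Let $a(1),\dots,a(n)$ be scores, not all zero, which may depend on the order statistics $Y_{(1)}<\dots<Y_{(n)}$. We identify $a$ with the step function $u\mapsto a(\lceil nu\rceil)$ on $(0,1)$. The test $\phi_a$ rejects when

$$Q_a=\frac{\|\sum_ia(R_i)Z_i\|^2}{\sum_ia^2(i)}=\frac{k(k+2)}{2\sum_ia^2(i)}\sum_{i,j}a(R_i)a(R_j)\Big((U_i'U_j)^2-\frac1k\Big)$$

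exceeds the upper $\alpha$-quantile of $\chi^2_d$.

This is the statistic of [9], with $\sum_ia^2(i)$ in place of $n\int K^2$. The change is immaterial for fixed $k$ but necessary in general: for Wilcoxon scores, the original normalization shifts the standardized statistic by about $-k/(4n)$.

Under the null, the $U_i$ are i.i.d. uniform given the radii. Conditional critical values therefore give a test of exact level for every $n$, $k$ and radial density.

**Assumption (B).** There is a deterministic, relatively compact sequence $(K_n)$ of unit vectors of $L^2(0,1)$ such that $\big\|a/\|a\|-K_n\big\|\to0$ in probability.

By the *$K$-score test* $\phi_K$ we mean the test with $a(i)=n\int_{(i-1)/n}^{i/n}K$. It satisfies (B) whenever the functions $K/\|K\|$, which may depend on $n$, form a relatively compact set. The scores $K(i/(n+1))$ also satisfy (B) when $K$ is a fixed difference of monotone square integrable functions ([8], Section V.1.6).

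Data-driven scores are defined as follows, for $n$ large. Let $N=\lceil n^{1/7}\rceil$, $l=\lceil n^{2/3}\rceil$, $i_j=\lfloor nj/N\rfloor$ and $\hat L_0=\hat L_N=0$. Put

$$\hat L_j=\frac{2l/n}{Y_{(i_j+l)}-Y_{(i_j-l)}}\quad(0<j<N),\qquad \hat a(i)=k-\frac{n(\hat L_j-\hat L_{j-1})}{i_j-i_{j-1}}\quad(i_{j-1}<i\le i_j).$$

These scores involve neither $h$ nor $\rho$, and no sample splitting is needed.

### 4.2. *Local powers and optimality.*

The following is the main result.

**Proposition 4.1.** *Let $k=k_n\ge2$ be arbitrary.*

(i) *Suppose that $\max_ia^2(i)/\sum_ia^2(i)$ is bounded by a deterministic sequence tending to zero. Then $Q_a\approx\chi^2_d$ under $\mathrm P_{\sigma,I;g}$, uniformly in $\sigma$ and $g$. This applies to $\hat a$ and to all deterministic scores satisfying (B).*

(ii) *Let (A) hold, let $V$ be local, and let (B) hold under $\mathrm P_{\sigma,V;h}$. Then, under $\mathrm P_{\sigma,V;h}$,*

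$$Q_a\approx\chi^2_d\Big(nv\Big(\int_0^1K_nK^*\Big)^2\Big).$$

*The scores $\hat a$ satisfy (B) with $K_n=K^*/\|K^*\|$, so that $Q_{\hat a}\approx\chi^2_d(\lambda^*)$.*

(iii) *The test $\phi_{\hat a}$ is maximin-efficient at every $(h,\rho)$ such that (A) holds and $\rho$ is critical. At each such pair, so is $\phi_{K^*}$.*

Proof. See Appendix (Sections A.2 and A.4). □

### 4.3. *Comparison with the fixed-dimension theory, and relative efficiencies.*

**Proposition 4.2.** *Let (A) hold and let $\rho$ be critical.*

(i) *If $\min(k/n,\tau/k)\to0$, then $\|K^*-K_h\|=o(\mathcal J^{1/2})$. Hence Propositions 3.1 and 4.1 hold with $K_h$ and $\lambda$ in place of $K^*$ and $\lambda^*$.*

(ii) *If $\liminf\min(k/n,\tau/k)>0$, then $\limsup\lambda^*/\lambda<1$, and no test of asymptotic level $\alpha$ attains the power $\pi_d(\lambda)$ uniformly over $\mathcal V(\eta)$. If moreover $\tau=O(k)$, then $\phi_{K_h}$ is not maximin-efficient.*

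Proof. See Appendix (Section A.4). □

Part (i) contains the result of [9] and extends it to all $k=o(n)$. Part (ii) shows that its condition cannot be weakened.

The sign test has constant scores and noncentrality parameter $nvk^2$, so its efficiency relative to $\phi_{\hat a}$ is $k^2/\mathcal J^*$. This ratio tends to one for Gaussian and Student densities as $k\to\infty$. It also tends to one at every $h$ satisfying (A) when $k/n\to\infty$, because $\mathcal I(h^*)\le1/v$. It tends to zero when $k=o(n)$ and $\tau/k\to\infty$.

For lognormal radii, $\mathcal I(h^*)=\tau^2/(1+v\tau^2)$. Take $k=n$, $\tau=2k$, $\rho=1$ and $\alpha=0.05$. The limiting powers are then $0.13$ for the sign test, $0.29$ for $\phi_{K_h}$ and $0.32$ for $\phi_{\hat a}$. The fixed-dimension formula would predict $0.80$.

## 5. Scope of the results.

Only part (i) of Proposition 4.1 is free of Assumption (A). When $k/n$ does not tend to zero, (2.1) excludes perturbations dominated by a few eigenvalues. We make no claim about those perturbations, about nonlocal or nonelliptical alternatives, or about an estimated center.

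## APPENDIX

It suffices to prove each assertion along a subsequence of any given subsequence. Since the sequences are arbitrary, this also gives uniformity. We therefore assume that $k$ is constant or tends to infinity, that $k/n$ has a limit in $[0,\infty]$, that $\lambda^*/k$ converges, and that $\sqrt{\bar h_n}\to\sqrt{\bar h}$ in $W^{1,2}$. Unless stated otherwise, $\sigma=1$. Put

$$t=\sqrt v,\quad\delta=kt,\quad s=(\tau^{-2}+v)^{1/2},\quad\gamma_n=t/s,\quad\beta_n=(1-\gamma_n^2)^{1/2},\quad\bar\varepsilon=\tau\varepsilon .$$

We also assume that $\gamma_n\to\gamma\in[0,1]$. Let $p$ be the density of $(1-\gamma^2)^{1/2}\xi_0+\gamma\xi$, where $\xi_0\sim\bar h$ and $\xi\sim\mathcal N(0,1)$ are independent. Constants $C$ do not depend on $n$, and bounds are asserted for $n$ large.

### A.1. Preliminary lemmas.

**Lemma A.1.** *Let $\xi_n$ be tight and independent of $\bar\varepsilon$. If $\gamma>0$, assume that $\xi_n\Rightarrow\mathcal N(0,1)$. If $\gamma=1$, assume also that the Fisher information of $\xi_n$ is at most $1+o(1)$. Then the density $p_n$ of $\beta_n\bar\varepsilon+\gamma_n\xi_n$ converges weakly to $p$, and $\|\varphi_{p_n}-\varphi_p\|\to0$.*

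Proof. Weak convergence is clear. We first show that $\limsup\mathcal I(p_n)\le\mathcal I(p)$. For $\gamma=1$, this holds because convolution decreases information. For $\gamma<1$, we have $\bar h_n\to\bar h$ and $\bar h_n'\to\bar h'$ in $L^1$, hence $p_n\to p$ and $p_n'\to p'$ in $L^1$. The scores $\psi_{p_n}$ are conditional expectations of the uniformly square integrable variables $\psi_{\bar h_n}(\bar\varepsilon)/\beta_n$. Thus $\mathcal I(p_n)\to\mathcal I(p)$.

Bounded information makes the $p_n$ equicontinuous, so they converge locally uniformly. Their quantile functions converge a.e. For any density $g$ with finite information,

$$g(y)=-\int_0^{G(y)}\varphi_g.\tag{A.1}$$

Hence $\int_0^u\varphi_{p_n}\to\int_0^u\varphi_p$ for a.e. $u$, and $\varphi_{p_n}\to\varphi_p$ weakly in $L^2$. The bound on the norms makes the convergence strong. □

Taking $\xi_n$ standard normal gives, for critical $\rho$,

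$$s\varphi_{h^*}\to\varphi_p,\qquad\delta^2+\gamma_n^2\asymp v\mathcal J^*\asymp k/n.\tag{A.2}$$

So the functions $K^*/\|K^*\|$ form a relatively compact set. Also, replacing $\rho$ by $\rho(1+o(1))$ changes $K^*$ by $o(\|K^*\|)$.

Now let $V=I+\rho A$ be local, with $\|A\|=1$. By (A.2) and (2.1), $\rho^2=O(k/n)$, $kt^2\to0$ and $\|V-I\|_{\rm op}\to0$. If $\gamma>0$, then $n=O(k)$ and $\|A\|_{\rm op}\to0$.

Drop the index $i$. For $B\in\mathbb S$ with $\|B\|=1$, put $y_B=\langle B,Z(W)\rangle$, and let $x=y_A$. Then $W'VW=1+2tx$, and $\bar m=m/t$ equals $x(1+o(1))$ uniformly in $W$. Furthermore,

$$\bar Y=Y/s=\beta_n\bar\varepsilon+\gamma_n\bar m.$$

Gradients are taken in $W$ on the sphere. We use the standard inequalities $\|F-\mathrm EF\|_q\le C_qk^{-1/2}\|\nabla F\|_q$ for $q\ge2$, $\|y_B\|_q\le C_q$ and $\|\nabla y_B\|_q\le C_q\sqrt k$. Since $\Delta y_B=-2ky_B$,

$$\mathrm E[f(x)y_B]=\mathrm E[f'(x)\Gamma_B],\qquad\Gamma_B=\frac{\nabla x\cdot\nabla y_B}{2k}=\frac2k\,(c^2W'ABW-xy_B).\tag{A.3}$$

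It follows that $\mathrm E\Gamma_B=\langle A,B\rangle$ and $\|\Gamma_B-\langle A,B\rangle\|_q\le C_q\|A\|_{\rm op}$. If $\|A\|_{\rm op}\to0$, then $\Gamma_A\to1$, and Stein's characterization gives $x\Rightarrow\mathcal N(0,1)$.

Write $Z=Z(U)$ and $Z^\circ=Z-\mathrm EZ$. Let $(\Xi,\omega)$ stand for either $(Z^\circ,1)$ or $(Z^\circ\otimes Z^\circ-\operatorname{Cov}Z,\sqrt k)$.

**Lemma A.2.** *We have $\mathrm EZ=\delta A+o(t)$, and $\|\langle B,Z^\circ\rangle-y_B\|_q\to0$ uniformly in $B$. Moreover, for every unit vector $e$, the variable $F=\langle e,\Xi\rangle$ satisfies $\|F\|_q+k^{-1/2}\|\nabla F\|_q\le C_q\omega$.*

Proof. With $\tilde B=V^{1/2}BV^{1/2}=B+o(1)$,

$$\langle B,Z\rangle=\frac{\langle\tilde B,Z(W)\rangle+(k+2)t\langle A,B\rangle}{1+2tx}.$$

Expand the denominator and use $kt^2\to0$ and $\mathrm E[x\langle\tilde B,Z(W)\rangle]=\langle A,B\rangle+o(1)$. This gives the first two claims.

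The map $W\mapsto U$ is $2$-Lipschitz. Thus $|\nabla\langle B,Z\rangle|\le Ck|BV^{1/2}W|$, whose $L^q$ norm is $O(\sqrt k)$. For a symmetric operator $e$ on $\mathbb S$ with unit Frobenius norm, $|\nabla\langle Z^\circ,eZ^\circ\rangle|\le Ck\|eZ^\circ\|$. Diagonalizing $e$ and applying Minkowski's inequality shows that $\|eZ^\circ\|$ is bounded in $L^q$. The Poincaré inequality completes the proof. □

**Lemma A.3.** (a) *If $\|A\|_{\rm op}\to0$, then $\bar m$ has Fisher information at most $1+o(1)$, and $\mathrm E\|\mathrm E[\Xi\mid m]\|^2\le C\omega^2$.*

(b) *In all cases, $\mathrm E\|\mathrm E[\Xi\mid Y]\|^2\le C\omega^2\gamma_n^2$.*

Proof. (a) We first show that $k/|\nabla x|^2$ is bounded in every $L^q$. Take $A$ diagonal, with increasing entries $\alpha_j$ and median entry $\alpha_0$. Let $W_-$ and $W_+$ be the first and second halves of $W$, and let $\theta_j=(\alpha_j-\alpha_0)^2$. Then

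$$|\nabla x|^2=4c^2\sum_{i<j}W_i^2W_j^2(\alpha_i-\alpha_j)^2\ge4c^2\min(|W_-|^2,|W_+|^2)\sum_j\theta_jW_j^2,$$

where, in this display, $W_j$ is the $j$th coordinate of $W$. We have $\sum\theta_j\ge1$ and $\max\theta_j\le\theta:=4\|A\|^2_{\rm op}\to0$. For independent standard normal $\xi_j$,

$$\mathrm E\exp\Big(-u\sum\theta_j\xi_j^2\Big)\le(1+2u\theta)^{-1/(2\theta)}.$$

So $\sum\theta_j\xi_j^2$ has bounded negative moments of each fixed order, as do $|W_\pm|^2$. Writing $W$ as a normalized Gaussian vector proves the claim.

Let $D=\nabla\bar m/|\nabla\bar m|^2=(1+2tx)\nabla x/|\nabla x|^2$. We have $\Delta x=-2kx$ and $|\nabla x|^2/(2k)\to1$ in probability, and the Hessian of $x$ has operator norm $o(k)$. Hence $\operatorname{div}D=-x+o(1)$ and $|D|=O(k^{-1/2})$ in every $L^q$. The divergence theorem gives

$$\mathrm E[F^2f'(\bar m)]=-\mathrm E[f(\bar m)\operatorname{div}(F^2D)].$$

To justify it at critical points, add a constant to $|\nabla x|^2$ and let that constant tend to zero. Taking $F=1$ bounds the information of $\bar m$ by $\mathrm E(\operatorname{div}D)^2\to1$.

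For $F=\langle e,\Xi\rangle$, the measure $\mathrm E[F^2;\bar m\in du]$ has density

$$-\mathrm E[\operatorname{div}(F^2D);\bar m>u]=\mathrm E[\operatorname{div}(F^2D);\bar m\le u].$$

By Lemma A.2 and the Cauchy–Schwarz inequality, this is at most $C\omega^2/(1+u^2)$, uniformly in $e$. It also bounds the product of $\mathrm E[F\mid\bar m=u]^2$ and the density of $\bar m$. Take the supremum over a countable dense set of vectors $e$, and integrate in $u$.

(b) For $\gamma=1$, use (a) and Jensen's inequality. Let $\gamma<1$. Write $f=\sqrt h$, let $g$ be the density of $Y$, and let $\tilde m$ be an independent copy of $m$. With $\Theta(u)=u+u^3/(3t^2)$, the Cauchy–Schwarz inequality gives

$$|f(y-m)-f(y-\tilde m)|^2\le|\Theta(m)-\Theta(\tilde m)|\,D_0(y),\qquad D_0(y)=\int\frac{f'(y-u)^2}{1+u^2/t^2}\,du .$$

Since $\mathrm EF=0$, we have $g(y)\mathrm E[F\mid Y=y]=\mathrm E[F\{f^2(y-m)-f^2(y-\tilde m)\}]$. Factoring the difference of squares,

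$$g(y)\,\mathrm E[F\mid Y=y]^2\le4D_0(y)\,\mathrm E[F^2|\Theta(m)-\Theta(\tilde m)|]\le C\omega^2tD_0(y).$$

Take the supremum over $e$ and integrate, using $\int D_0=\pi t\tau^2/4$ and $t\tau=\gamma_n/\beta_n$. □

Lemma A.1 now applies with $\xi_n=\bar m$. Thus the density $g$ of $Y$ satisfies

$$\bar Y\Rightarrow p,\qquad s\varphi_g\to\varphi_p.\tag{A.4}$$

For weights $a_i$ and $b_i$, let $|a|_n^2=n^{-1}\sum a_i^2$ and $S(a,b)=n^{-1}\sum_{i\ne j}a_ib_j\langle Z_i,Z_j\rangle$.

**Lemma A.4.** *Let $\mathcal F=\sigma(Y_1,\dots,Y_n)$. There is a variable $\Lambda_n=O_{\rm P}(k)$ such that, for all $\mathcal F$-measurable weights,*

$$\mathrm E[S(a,b)^2\mid\mathcal F]\le\Lambda_n^2|a|_n^2|b|_n^2 .$$

*If $n=O(k)$ and $\|A\|_{\rm op}\to0$, the same holds with $\mathcal F=\sigma(m_1,\dots,m_n)$.*

Proof. Given $\mathcal F$, the $Z_i$ are independent, with means $M_i$ and covariances $C_i\preceq\mathrm E[Z_i^\circ\otimes Z_i^\circ\mid\mathcal F]$. By Lemmas A.2 and A.3 and by (A.2),

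$$\sum_i\|M_i\|^2=O_{\rm P}(k),\qquad\sum_i\big\|\mathrm E[Z_i^\circ\otimes Z_i^\circ\mid\mathcal F]-\operatorname{Cov}Z\big\|^2=O_{\rm P}(k^2).$$

Since $\|\operatorname{Cov}Z\|=O(k)$, we get $\Lambda:=\sum\|M_i\|^2+\max\|C_i\|=O_{\rm P}(k)$.

Take $|a|_n=|b|_n=1$ and substitute $Z_i=M_i+(Z_i-M_i)$ in $S(a,b)$. The constant term is at most $\Lambda$ in absolute value. The two linear terms have conditional variances at most $\Lambda^2$, because $\|\sum_{i\ne j}a_iM_i\|^2\le n\Lambda$, and likewise for $b$. The quadratic term has conditional variance at most $2\max\operatorname{tr}(C_iC_j)\le2\Lambda^2$. □

**Lemma A.5.** *Let $d\to\infty$. Let $\zeta_i$ be i.i.d. and centered in $\mathbb S$, with $\sup_{\|B\|=1}\|\langle B,\zeta_1\rangle\|_4=O(1)$ and with covariance $\Sigma$ satisfying $\|\Sigma-\mathrm{Id}\|^2=o(d)$. If $\sum a_i^2=1$ and $\max|a_i|\to0$, then*

$$(2d)^{-1/2}\sum_{i\ne j}a_ia_j\langle\zeta_i,\zeta_j\rangle\Rightarrow\mathcal N(0,1).$$

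Proof. Proposition 3.2 of de Jong [4] concerns sums of completely degenerate terms $\xi_{ij}$ in pairs of independent variables. It gives asymptotic normality if the sums of $\mathrm E\xi_{ij}^4$, of $\mathrm E\xi_{ij}^2\xi_{il}^2$ and of $\mathrm E\xi_{ij}\xi_{jl}\xi_{lm}\xi_{mi}$ over distinct indices are negligible relative to the squared variance.

Here the variance is asymptotic to $2d$, and $\mathrm E\langle\zeta_1,\zeta_2\rangle^4\le C\mathrm E\|\zeta_1\|^4=O(d^2)$. The first two sums are $O(d^2\sum a_i^4)=o(d^2)$. The third is $O(\operatorname{tr}\Sigma^4)=O(d)$. □

### A.2. Proof of Proposition 4.1(i) and (ii).

(i) Condition on the radii. Apply Lemma A.5 if $k\to\infty$, and Lindeberg's theorem if $k$ is constant. The scores $\hat a$ have mean $k$, and each of their values is repeated at least $\lfloor n/N\rfloor$ times. Deterministic scores satisfying (B) are uniformly square integrable after normalization. Both therefore satisfy the stated condition.

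(ii) *Smooth weights.* Let $b\in C_c^\infty(\mathbb R)$ satisfy $\int b^2p=1$. Let $K_b$ be $b$ composed with the quantile function of $p$, and put $b_i=b(\bar Y_i)$. We claim that

$$d+S(b,b)\approx\chi^2_d\Big(nv\Big(\int K_bK^*\Big)^2\Big).\tag{A.5}$$

Since $\mathrm E[b(\beta_n\bar\varepsilon)Z^\circ]=0$, Lemma A.2 and (A.3) give, uniformly in $B$,

$$\mathrm E[b(\bar Y)\langle B,Z^\circ\rangle]=\gamma_n\mathrm E[b'(\beta_n\bar\varepsilon+\gamma_nx)\Gamma_B]+o(\gamma_n)=\gamma_n\langle A,B\rangle\int b'p+o(\gamma_n).$$

For the last step, drop $\gamma_nx$ if $\gamma=0$, and use the concentration of $\Gamma_B$ if $\gamma>0$. As $\int b'p=\int K_b\varphi_p$, (A.2) yields

$$\nu:=\mathrm E[b(\bar Y)Z]=t\Big(\int K_bK^*\Big)A+o(\sqrt{k/n}).$$

Write $b_iZ_i=\nu+\zeta_i+(b_i-\mathrm Eb_i)\mathrm EZ$, where $\zeta_i=b_iZ_i^\circ-\mathrm E[b_iZ_i^\circ]$.

If $k$ is constant, then $\gamma=0$ and $\mathrm EZ\to0$. So $\operatorname{Cov}(b_iZ_i)\to\mathrm{Id}$, and (A.5) follows from the central limit theorem.

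Let $k\to\infty$. By Lemma A.2, $\|\mathrm E[b_1^2Z_1^\circ\otimes Z_1^\circ]-\mathrm Eb_1^2\operatorname{Cov}Z\|=O(\sqrt k)$ and $\|\operatorname{Cov}Z-\mathrm{Id}\|_{\rm op}\to0$. Hence the $\zeta_i$ satisfy the assumptions of Lemma A.5. In the Hoeffding decomposition of $S(b,b)$:

- the constant term is $(n-1)\|\nu\|^2$;
- the linear term has variance $O(n\|\nu\|^2(1+\delta^2))=o(k^2)$;
- the degenerate terms involving $\mathrm EZ$ have variance $O(\delta^2+\delta^4)=o(k^2)$.

Lemma A.5 applied to the remaining term proves (A.5).

*General scores.* Assume that $K_n\to K_0$, and choose $b$ with $\|K_b-K_0\|\le\eta$. Put $a_i=a(R_i)/\|a\|$, so that $Q_a=d+S(a,a)$. By (A.4), the step function $u\mapsto b(\bar Y_{(\lceil nu\rceil)})$ converges to $K_b$ in $L^2$, in probability. Hence $|a-b|_n\le\eta+o_{\rm P}(1)$. By Lemma A.4,

$$S(a,a)-S(b,b)=S(a-b,a+b)=(\eta+o_{\rm P}(1))\,O_{\rm P}(k),$$

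where the $O_{\rm P}(k)$ bound does not depend on $\eta$. Replacing $K_b$ by $K_0$ changes the noncentrality parameter by at most $2\eta\lambda^*=O(\eta k)$. Let $\eta\to0$.

*Estimated scores.* Let $g$ and $G$ be the density and distribution function of $Y$, and put $L(u)=-\int_0^u\varphi_g$. Then $L(0)=L(1)=0$ and $|L(u)-L(u')|^2\le\mathcal I(g)|u-u'|$. Also, $\max_i|G(Y_{(i)})-i/n|=O_{\rm P}(n^{-1/2})$. The mean value theorem and (A.1) give, uniformly in $j$,

$$\hat L_j=L(u_j)\{1+O_{\rm P}(n^{-1/6})\}\quad\text{for some }u_j=i_j/n+O_{\rm P}(n^{-1/3}).$$

Let $\Pi$ be the operator that averages over the intervals $(i_{j-1}/n,i_j/n]$. It follows that

$$\|\hat a-k-\Pi\varphi_g\|=O_{\rm P}\big(Nn^{-1/6}\mathcal I(g)^{1/2}\big).$$

Since $Nn^{-1/6}\to0$, (A.2) and (A.4) imply $\|\hat a-K^*\|=o_{\rm P}(1/s)=o_{\rm P}(\|K^*\|)$. □

### A.3. Proof of Proposition 3.1.

*Constant $k$.* Here $\gamma=0$, so $t\tau\to0$ and $\lambda^*/\lambda\to1$. For $B$ in a bounded subset of $\mathbb S$ and $V=I+\rho B$, the density of $(U,Y)$ is $|V|^{-1/2}e^{km(u)}h(y-m(u))$, where $m(u)=t\langle B,Z(u)\rangle+O(t^2)$. Translation is differentiable in $L^2$, uniformly on compact subsets of $W^{1,2}$. The square root of this density is therefore

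$$\sqrt{h(y)}\,\big\{1+\tfrac12t(k+\psi_h(y))\langle B,Z(u)\rangle\big\}+o_{L^2}(n^{-1/2}).$$

Lindeberg's condition holds by (A). So the experiments converge to that of observing $\mathcal N(\sqrt{\lim\lambda}\,B,\mathrm{Id})$. In that experiment, the chi-square test maximizes the average power over $\|B\|=1$, by the Neyman–Pearson lemma. The bound follows, since every limit of power functions is a power function in the limit experiment ([17], Theorem 15.1).

*Reduction for $k\to\infty$.* Let $\mu=\lim\lambda^*/\sqrt{2d}$ and $\chi_M(x)=\min(e^{\mu x-\mu^2/2},M)$. We construct a mixture $\mathrm Q$ of alternatives with $V\in\mathcal V(\eta)$, a mixture $\mathrm P_0$ of null distributions, and a variable $T$ that is asymptotically standard normal under $\mathrm P_0$, such that

$$\limsup_{M\to\infty}\limsup_n\{\mathrm E_{\rm Q}\phi-\mathrm E_0[\phi\chi_M(T)]\}\le0.\tag{A.6}$$

This suffices. With $z_\alpha$ the upper normal quantile,

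$$\phi\chi_M(T)\le\phi\chi_M(z_\alpha)+\{\chi_M(T)-\chi_M(z_\alpha)\}1_{\{T>z_\alpha\}}.$$

Hence $\limsup\mathrm E_0[\phi\chi_M(T)]\le\Phi(\mu-z_\alpha)=\lim\pi_d(\lambda^*)$. The following two cases are exhaustive.

**Case 1: $k=O(n)$ and $\gamma<1$.** Here $\delta=O(1)$, $t^2\tau^2=O(k/n)$ and $\mathcal J\asymp\mathcal J^*$.

Let $P$ be an orthogonal projector of rank $r=\lfloor k/2\rfloor$, and let $A$ be the unit vector of $\mathbb S$ in the direction of $P-(r/k)I$. Then $\|A\|_{\rm op}\asymp k^{-1/2}$. Let $\mathrm Q$ mix over $V=I+\rho OAO'$, with $O$ uniform on $SO(k)$. The density $g$ of $Y$ does not depend on $O$, and we take $\mathrm P_0=\mathrm P_{1,I;g}$. For $O=I$, the likelihood ratio of one observation is

$$\ell(u,y)=a_V(u)\,h(y-m(u))/g(y),\qquad a_V=|V|^{-1/2}e^{km}.$$

It depends on $u$ only through $x(u)=\langle A,Z(u)\rangle$. Under the uniform law, $x$ is sub-Gaussian with a constant independent of $k$.

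*Step 1: truncation.* Expanding $V^{-1}$ gives $|m|\le Ct(1+|x|)$ and $|\log a_V|\le C\delta(1+|x|)$. Also,

$$\int\sup_{|u|\le b}\big(\sqrt h(y-u)-\sqrt h(y)\big)^2dy\le b^2\tau^2.$$

Thus, for $x_0\ge1$,

$$\int\sup_{|x|\le x_0}\big(\sqrt{\ell g}-\sqrt h\big)^2dy\le e^{Cx_0}k/n.$$

Now $|\sqrt g-\sqrt h|$ is at most the $L^2(du)$ norm of $\sqrt{\ell g}-\sqrt h$. Using the tails of $x$, we get $\int(\sqrt g-\sqrt h)^2=O(k/n)$. Consequently,

$$\int\sup_{|x|\le x_0}(\sqrt\ell-1)^2\,g\,dy\le e^{Cx_0}k/n,\qquad\mathrm E_0[(\sqrt\ell-1)^2\mid U]\le e^{C(1+|x|)}k/n.\tag{A.7}$$

Take $x_0=(\log k)^{2/3}$. Let $\tilde\ell=0$ on $\{|x|>x_0,\ \ell>4\}$, and $\tilde\ell=\ell$ elsewhere. On that set, $\ell\le4(\sqrt\ell-1)^2$, so (A.7) gives

$$\mathrm E_0[(1+x^2)(\ell-\tilde\ell)]=o(1/n).\tag{A.8}$$

On $\{|x|>x_0\}$, we have $(\tilde\ell-1)^2\le9(\sqrt\ell-1)^2$. On $\{|x|\le x_0\}$, use the first part of (A.7) together with $\mathrm E_0[(\sqrt\ell+1)^2\mid Y]\le4$. Together these give

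$$n\,\mathrm E_0(\tilde\ell-1)^2\le k^{1+o(1)}.\tag{A.9}$$

*Step 2: harmonic coefficients.* Let $\Pi_0=1,\ \Pi_1=x,\ \Pi_2,\dots$ be the orthonormal polynomials in $x$. Up to a factor, $\Pi_j$ is the only spherical harmonic of degree $2j$ invariant under $O(r)\times O(k-r)$. Let $e_j^2=\mathrm E_0\{\mathrm E_0[\tilde\ell\,\Pi_j\mid Y]^2\}$. Then $e_0\le1$, and (A.9) bounds $n\sum_{j\ge1}e_j^2$. By the Cauchy–Schwarz inequality and (A.7),

$$e_2^2\le4\mathrm E_0[\Pi_2^2(\sqrt\ell-1)^2]=O(k/n).$$

Here $\Pi_2$ has bounded coefficients, because the moments of $x$ converge to the normal ones.

Integration by parts on the sphere gives, under the alternative with $O=I$,

$$\mathrm E[x(U)\mid Y]=\mathrm E\Big[(k+\psi_h(\varepsilon))\,\frac{\nabla x\cdot\nabla m}{2k}(U)\,\Big|\,Y\Big].$$

We have $\nabla m=t(1+o(1))\nabla x$ uniformly. Moreover, $|\nabla x|^2/(2k)=(4+o(1))|PU|^2(1-|PU|^2)$ is bounded and tends to one in probability. Since $\varepsilon$ is independent of $U$,

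$$\mathrm E[x(U)\mid Y]=t(k+\psi_g(Y))+o_{L^2}(t\mathcal J^{1/2}).$$

By (A.2), (A.4) and (A.8), $ne_1^2=\lambda^*(1+o(1))$.

*Step 3: correlations between rotated harmonics.* Let $r_j(O)=\mathrm E[\Pi_j(W)\Pi_j(OW)]$. Averaging $\Pi_j\circ O$ over $O(r)\times O(k-r)$ gives $r_j(O)\Pi_j$. Evaluating this identity in the range of $P$ yields

$$r_j(O)=\mathrm E\,\mathcal R_j(z),\qquad z=2|PO\tilde W|^2-1 .$$

Here $\tilde W$ is uniform on the unit sphere of that range. The function $\mathcal R_j$ is the Jacobi polynomial with parameters $\mathsf a=(k-r)/2-1$ and $\mathsf b=r/2-1$, normalized by $\mathcal R_j(1)=1$.

The Laplace-type formula for Jacobi polynomials [12] states that

$$\mathcal R_j(z)=\mathrm E\big[z+\tfrac12(1-z)(1-\varrho^2)+\mathrm i\sqrt{1-z^2}\,\varrho\cos\vartheta\big]^j,$$

where $(\varrho,\vartheta)\in(0,1)\times(0,\pi)$ has density proportional to $(1-\varrho^2)^{\mathsf a-\mathsf b-1}\varrho^{2\mathsf b+1}\sin^{2\mathsf b}\vartheta$. If $\mathsf a=\mathsf b$, take $\varrho=1$.

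The bracket has modulus at most one, and it differs from $z$ by $O(k^{-1/2})$ in $L^3$. Also, $\mathrm Ez=r_1+O(1/k)$, and $\|z-\mathrm Ez\|_3=O(k^{-1/2})$ by the Poincaré inequality. Hence, for all $O$ and all $j\ge2$,

$$|r_j|\le C(|r_1|+k^{-1/2})^{\min(j,3)}.\tag{A.10}$$

For uniform $O$, Schur orthogonality gives $\mathrm Er_1^2=1/d$ and $\mathrm Er_2^2=O(k^{-4})$. Let $\xi=\sqrt d\,r_1=\sqrt d\,\langle A,OAO'\rangle$. For the Laplacian on $SO(k)$ formed from the plane rotations, $\Delta\xi=-2k\xi$. Moreover,

$$\Gamma:=\frac{|\nabla\xi|^2}{2k}=\frac dk\,\|[A,OAO']\|^2$$

is bounded and has mean one. The norm of the commutator is $O(1/k)$-Lipschitz in $O$, so the Poincaré inequality on $SO(k)$ gives $\Gamma\to1$ in probability. The identity $\mathrm E[\xi e^{\theta\xi}]=\theta\,\mathrm E[\Gamma e^{\theta\xi}]$ now shows that $\xi$ is uniformly sub-Gaussian and asymptotically standard normal.

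*Step 4: the second moment.* Let $\tilde L$ be the average over $O$ of the product of the $n$ rotated ratios $\tilde\ell$. By (A.8), $\mathrm E_0|\tilde L-d\mathrm Q/d\mathrm P_0|\to0$. Furthermore,

$$\mathrm E_0\tilde L^2=\mathrm E\Big(\sum_je_j^2r_j\Big)^n\le\mathrm E\exp\big(ne_1^2\xi/\sqrt d+\mathcal E\big),\qquad\mathcal E=n\sum_{j\ge2}e_j^2r_j .$$

By Step 2, (A.10) and $\mathrm Er_2^2=O(k^{-4})$, we have $\mathcal E\to0$ in probability and $|\mathcal E|\le C+o(1)\xi^2$. Therefore $\limsup\mathrm E_0\tilde L^2\le e^{\mu^2}$.

Let $T=(Q_{K^*}-d)/\sqrt{2d}$. By Section A.2, $T$ is asymptotically $\mathcal N(0,1)$ under $\mathrm P_0$ and $\mathcal N(\mu,1)$ under $\mathrm Q$. Expanding the square, with $T_0$ standard normal,

$$\limsup\mathrm E_0(\tilde L-\chi_M(T))^2\le\mathrm E\big(e^{\mu T_0-\mu^2/2}-\chi_M(T_0)\big)^2 .$$

The right-hand side vanishes as $M\to\infty$, which proves (A.6).

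**Case 2: $k/n\to\infty$ or $\gamma=1$.** Here $n=O(k)$. Also $\lambda^*=n(\delta^2+1)(1+o(1))$, because $v\mathcal I(h^*)$ is at most one and tends to one if $\gamma=1$.

*Step 1: the prior.* For $G\in\mathbb S$, let $\Omega=I-\rho G/\sqrt d$, and define $\sigma$ and $V$ by $\sigma^2V=\Omega^{-1}$. Let

$$\mathcal B=\big\{G:\ \big|\,\|G\|/\sqrt d-1\big|\le k^{-1/4},\ \ \|G\|_{\rm op}\le n^{1/4}k^{1/2}\big\}.$$

Uniformly on $\mathcal B$, $\|\Omega-I\|_{\rm op}=O(n^{-1/4})$. Expanding $\Omega^{-1}$ gives

$$V-I=\rho G/\sqrt d+o(\rho),\qquad\|V-I\|_{\rm op}=O(\rho n^{1/4}k^{-1/2}).$$

So these matrices $V$ are local, belong to $\mathcal V(\eta)$ and have $\|A\|_{\rm op}\to0$.

Give $G$ the density proportional to $|\Omega|^{-n/2}1_{\mathcal B}$ with respect to the standard normal law on $\mathbb S$. Let $\mathrm Q$ be the resulting mixture, and put $w_i=\langle G,Z_i\rangle/\sqrt d$. By (1.1),

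$$Y_i=\varepsilon_i-\tfrac12\log(1-2tw_i).$$

We may therefore regard $\phi$ as a randomized test based on $(U,w)$. Under $\mathrm P_0$, let $w$ keep its $\mathrm Q$-law, and let the $U_i$ be i.i.d. uniform and independent of $w$. The $w_i$ are i.i.d. given $G$ under $\mathrm Q$, so $\mathrm P_0$ induces a mixture of null distributions. By Lemma A.2, under both laws,

$$|w|^2=\lambda^*(1+o_{\rm P}(1)),\qquad\sum_iw_i^4=o_{\rm P}(|w|^4).\tag{A.11}$$

*Step 2: the likelihood ratio.* Let $H$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $H_{ij}=\langle Z_i,Z_j\rangle/d$. For standard normal $G$ independent of $U$, we have $w\mid U\sim\mathcal N(0,I+H)$. This law is a.s. nonsingular, since $n\le d$.

The factor $|\Omega|^{-n/2}$ in the prior cancels the determinants in the densities of the $U_i$. What remains of those densities is $\prod_i(1-2tw_i)^{-k/2}$, a function of $w$ alone. Consequently,

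$$L=\frac{d\mathrm Q}{d\mathrm P_0}=C(w)\,e^{\Lambda}\,\varpi,\qquad\Lambda=-\tfrac12\log|I+H|+\tfrac12w'\{I-(I+H)^{-1}\}w,$$

where $C(w)$ is a normalizing factor and $\varpi$ is the Gaussian conditional probability of $\mathcal B$ given $(U,w)$.

Under $\mathrm P_0$, and under $\mathrm Q$ given $G$, we have $\|\langle B,Z\rangle\|_4\le\omega_0$ for unit $B$, with $\omega_0^2=O(k/n)$. Hence

$$\mathrm EH_{12}^2\le\omega_0^2/d,\qquad\mathrm EH_{12}^4\le\omega_0^4/d^2,\qquad\mathrm EH_{12}H_{23}H_{34}H_{41}\le\omega_0^6/d^3.$$

Thus $\mathrm E\|H\|^2=O(1)$ and $\mathrm E\operatorname{tr}H^4\to0$. In particular, $\|H\|_{\rm op}\to0$ in probability under both laws.

*Step 3: behavior under $\mathrm P_0$.* Condition on $w$. The $H_{ij}$, $i<j$, are pairwise independent, with mean zero, variance $1/d$ and fourth moment $O(d^{-2})$. Therefore

$$\|H\|^2=n(n-1)/d+o_{\rm P}(1),\qquad\sum_{i\ne j}w_j^2H_{ij}^2=(n-1)|w|^2/d+o_{\rm P}(1).$$

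The rest of $|Hw|^2$ is $\sum w_jw_lH_{ij}H_{il}$, over distinct $i,j,l$. In its second moment, a product has mean zero if some index occurs in only one factor. The surviving products either involve three indices and are $O(d^{-2})$, or form a four-cycle and equal $d^{-3}$. So this second moment is $O(|w|^4(n/d^2+n^2/d^3))=o_{\rm P}(1)$.

Put $T=\sqrt{d/2}\,w'Hw/|w|^2$. By (A.11) and Lemma A.5, $T$ is conditionally asymptotically standard normal. Expanding $\Lambda$ gives

$$\Lambda=\mu T+c_0(w)+o_{\rm P}(1),\qquad c_0(w)=\frac{n(n-1)}{4d}-\frac{(n-1)|w|^2}{2d}=O_{\rm P}(1).$$

Next, $\varpi\to1$ in probability. Indeed, the Gaussian conditional law of $G$ is that of

$$\tilde G+d^{-1/2}\sum_i\theta_iZ_i,\qquad\theta=(I+H)^{-1}(w-\tilde w),$$

where $\tilde G$ is an independent standard normal element of $\mathbb S$ and $\tilde w_i=\langle\tilde G,Z_i\rangle/\sqrt d$. The correction has squared norm $\theta'(I+H)\theta=O_{\rm P}(k)$. Meanwhile, $\|\tilde G\|=\sqrt d+O_{\rm P}(1)$ and $\|\tilde G\|_{\rm op}=O_{\rm P}(\sqrt k)$.

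Since $\mathrm E_0[L\mid w]=1$, Fatou's lemma gives $C(w)e^{c_0(w)}\le e^{-\mu^2/2}+o_{\rm P}(1)$. Hence, under $\mathrm P_0$,

$$L\le e^{\mu T-\mu^2/2}+o_{\rm P}(1).\tag{A.12}$$

*Step 4: behavior under $\mathrm Q$.* The law of $w$ is unchanged, so $C(w)=O_{\rm P}(1)$. When $\|H\|_{\rm op}\le1/2$, we have $\Lambda\le\|H\|^2+w'Hw/2$. Given $G$, each $w_i$ is a function of $m_i$. The last part of Lemma A.4 therefore gives

$$w'Hw=(n/d)\,S(w,w)=O_{\rm P}(|w|^2k/d)=O_{\rm P}(1).$$

Thus $L$ is tight under $\mathrm Q$. Finally,

$$\mathrm E_{\rm Q}\phi\le\mathrm E_0[\phi\min(L,M)]+\mathrm Q(L>M),$$

and (A.12) yields (A.6). □

### A.4. Proofs of Propositions 4.1(iii) and 4.2.

Proof of Proposition 4.1(iii). Both tests have asymptotic level $\alpha$ by part (i). Let $\eta_n\to0$ and $V_n\in\mathcal V(\eta_n)$. This sequence is local. By the remark after (A.2), its optimal scores differ from $K^*$ by $o(\|K^*\|)$. Part (ii) shows that both tests have power $\pi_d(\lambda^*)+o(1)$ at $V_n$, for any $\sigma$. Since the sequences were arbitrary, this and Proposition 3.1 prove maximin-efficiency. □

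Proof of Proposition 4.2. (i) If $\tau/k\to0$, then $\|K^*-K_h\|\le2\tau=o(\mathcal J^{1/2})$. If $k/n\to0$, then $\gamma=0$, $p=\bar h$ and $s\tau\to1$. By Lemma A.1, both $\varphi_{h^*}/\tau$ and $\varphi_h/\tau$ then converge to $\varphi_{\bar h}$. Every subsequence has a further subsequence of one of these two types.

(ii) Stam's inequality [16] gives $1/\mathcal I(h^*)\ge\tau^{-2}+v$. Equivalently,

$$\mathcal J-\mathcal J^*\ge\tau^2\gamma_n^2 .$$

By assumption, $\tau^2/\mathcal J$ is bounded away from zero. So is $\gamma_n$, because $v\tau^2\asymp v\mathcal J\ge v\mathcal J^*\asymp k/n$. Hence $\limsup\lambda^*/\lambda<1$. As $\lambda^*\asymp k$, the difference $\pi_d(\lambda)-\pi_d(\lambda^*)$ stays away from zero, and Proposition 3.1 gives the claim about attainability.

If $\tau=O(k)$, then $K_h/k$ and $K^*/k$ converge in $L^2$ along a subsequence. Their limits both have integral one but have different norms, so they are not proportional. Thus $\limsup(\int K_hK^*)^2/(\mathcal J\mathcal J^*)<1$. By Proposition 4.1(ii), the power of $\phi_{K_h}$ stays below $\pi_d(\lambda^*)$ by a positive amount. □
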